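# Declined Annotations in Semi-Offline Policy Evaluation: Long-Horizon Minimax Rates for Unstructured State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-offline evaluation supplements $N$ logged trajectories with expert annotations of actions that were not taken. Complete and unbiased annotations remove the curse of horizon. We ask how much of this benefit survives if the expert declines each query with an unknown, state-dependent probability of at most $\eta$. We assume known policies with common support and returns in $[0,1]$, and we place no structure on the state space. For every fixed pair of distinct state-independent policies, we study the minimax root mean-squared error at horizons above a constant multiple of $\log N$.

If the evaluation policy is deterministic, the error converges to exactly $\eta/(4-2\eta)$. If it is stochastic, the error is $\Theta(1/\sqrt{\log N})$, and a simple backfilling estimator attains this rate. Both lower bounds hold even for noiseless annotations that are missing at random given the state.

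One more bit per step restores polynomial rates: whether the expert would annotate the action that *was* taken. Let $\chi$ be the second moment of the one-step importance ratio. The error becomes $\Theta(N^{-1/2})$ if $\eta\chi<1$, and $\Theta(N^{-(1-1/\kappa)})$ for an explicit $\kappa\in(1,2)$ if $\eta\chi>1$. The lower bound with this exact exponent uses an annotator that remembers its earlier responses. The threshold $\eta\chi=1$ also holds for annotators that do not.

| What the analyst has | Policies | Minimax error at long horizons |
|---|---|---|
| Counterfactual queries, known response probabilities | any | $O(N^{-1/2})$ |
| Counterfactual queries | $\pi_e$ deterministic | $\eta/(4-2\eta)+o(1)$ |
| Counterfactual queries | $\pi_e$ stochastic | $\Theta(1/\sqrt{\log N})$ |
| Factual action also queried | $\eta\chi<1$ | $\Theta(N^{-1/2})$ |
| Factual action also queried | $\eta\chi>1$ | $\Theta(N^{-(1-1/\kappa)})$ |

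*Table 1: Summary of results in the model of Section 2. Response probabilities are unknown in the last four rows.*

## 1 Introduction

In domains such as healthcare, a new policy must be evaluated before anyone is exposed to it. Off-policy evaluation (OPE) does this from logged data. When states are too rich to recur, however, OPE can require a number of trajectories exponential in the horizon. Tang and Wiens [1] proposed a semi-offline alternative, in which experts annotate counterfactual actions with their expected returns. With complete and unbiased annotations, the error of their C\*-PDIS estimator does not grow with the horizon.

Experts do not answer every question. Tang and Wiens note that an annotation may be absent because the annotator declined to give it, and they offer two remedies. One reweights the available annotations, and its unbiasedness relies on average weights that depend on the probability of an answer. The other imputes a missing annotation from other visits to the same state, or by regression. If every state is a distinct patient record, the first remedy needs a model of the annotator and the second needs a model of the outcomes. It is natural to ask whether a better estimator could avoid both, at least when answers are correct and refusals are rare.

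In this work, we show that in the worst case no estimator can. For any positive bound on the decline probability, and at long horizons, the optimal error is a constant for deterministic evaluation policies and of order $1/\sqrt{\log N}$ for stochastic ones. We trace the obstacle to a design choice: the factual action is never sent to the annotator, so a refusal is never seen together with the outcome of the refused action. Querying that action too gives horizon-free polynomial rates, which we determine up to constants except at one critical value of $\eta$. Our lower bounds use unstructured state spaces and hold for every distinct pair of state-independent policies with common support. Our estimators also apply to state-dependent policies.

## 2 Problem Setup

We consider Markov decision processes (MDPs) with horizon $T$, a finite action space $\mathcal A$, and an arbitrary standard Borel state space. States include the time step, and any discounting is absorbed into the rewards. Rewards are non-negative, and $\sum_t r_t\le1$ under every policy. We write $Q_t$ and $V_t$ for the value functions of the evaluation policy $\pi_e$, with $V_{T+1}=0$. The goal is to estimate $v=\mathbb E[V_1(s_1)]$ from $N$ independent annotated trajectories of a behavior policy $\pi_b$.

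**OPE.** Both policies are known, and $\pi_b(a|s)>0$ for all $s,a$. Let $\rho_t=\pi_e(a_t|s_t)/\pi_b(a_t|s_t)$ and $\rho_{1:t}=\rho_1\cdots\rho_t$, with $\rho_{1:0}=1$. We write $\mathbb P_e$ and $\mathbb E_e$ when actions are drawn from $\pi_e$.

**Declined Annotations.** At step $t$, the annotator has a response $(c_t^a,g_t^a)$ for each action $a$. If $c_t^a=1$, a query about $a$ is answered with $g_t^a\in[0,1]$. If $c_t^a=0$, it is declined. The responses are drawn from an unknown kernel given the history $H_t$, which consists of $s_t$ and all earlier states, actions, rewards and responses. Responses do not affect the trajectory. In particular, given $H_t$, the step-$t$ responses are independent of $(a_t,r_t,s_{t+1})$.

**Assumption 1 (Perfect answers).** $\mathbb E[g_t^a\mid H_t,c_t^a]=Q_t(s_t,a)$ for all $t,a$.

**Assumption 2 (Bounded decline rate).** For a known $\eta\in(0,1)$, we have $p_t^a:=\mathbb P(c_t^a=1\mid H_t)\ge1-\eta$ for all $t,a$.

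Both assumptions are in force throughout. An annotator is *noiseless* if $g_t^a=Q_t(s_t,a)$. It is *memoryless* if its kernel depends only on $s_t$. For a noiseless and memoryless annotator, annotations are missing at random given the observed state.

**Protocols.** The analyst sees all states, actions and rewards. Under the *counterfactual protocol* of [1], the analyst also sees $(c_t^a,c_t^ag_t^a)$ for every $a\ne a_t$. Under the *all-action protocol*, this pair is seen for $a=a_t$ as well.

**Minimax Error.** Fix two distinct distributions $\pi_b,\pi_e$ on $\mathcal A$, used in every state, and let $\rho(a)=\pi_e(a)/\pi_b(a)$. We write $\mathfrak R^{\rm cf}(N,T)$ and $\mathfrak R^{\rm all}(N,T)$ for the minimax root mean-squared error (RMSE) under the two protocols. The infimum is over all estimators, possibly randomized. The supremum is over all MDPs and annotators as above. Three constants of the policies appear in the rates:

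$$D=\sum_a\pi_e(a)\log\rho(a),\qquad \omega=1-\sum_a\pi_e(a)^2,\qquad \chi=\sum_a\pi_b(a)\rho(a)^2 .$$

Here $D>0$, and $\omega>0$ exactly when $\pi_e$ is stochastic. For an action sequence $x$, or a set $U$ of sequences, $\pi_e(x)$ and $\pi_e(U)$ denote product probabilities, and likewise for $\pi_b$.

## 3 Methods

We first describe a small example in which refusals hide the value of a policy. We then define one estimator for each regime of Table 1.

### 3.1 Intuition

Let $\eta=1/2$, and let $\pi_e$ give the same treatment at every step. Each patient record determines whether the full course would succeed. In one world it succeeds for $2/3$ of patients, and in another for $1/3$. In both worlds, the annotator declines half of the queries about patients with the more common outcome.

A logged trajectory yields one useful query, at the first step where it departs from $\pi_e$. In both worlds, the response is "success", "failure" or "declined", each with probability $1/3$. If records never recur, the analyst cannot learn which patients tend to be declined. Only a trajectory that follows $\pi_e$ to the end distinguishes the worlds.

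A stochastic $\pi_e$ is slightly easier, because a trajectory can follow it and still yield useful queries at many steps. Selective refusal causes bias at a step only if the actions there have different values. Since returns are bounded, these differences cannot be large at every step. Averaging over $k$ steps reduces the bias to order $1/\sqrt k$, and importance sampling (IS) can reach about $k=(\log N)/D$ steps.

The all-action protocol allows something better. When the factual action is declined, the rest of the trajectory shows what happens after a declined action. Importance ratios are then needed only along runs of consecutive refusals.

### 3.2 Estimators for Declined Annotations

Each estimator is defined for one trajectory and then averaged over the dataset.

**Definition 1 (Rescaled C\*-PDIS).** Let $w_t=\prod_{u\le t}\pi_e(a_u|s_u)$, with $w_0=1$. Define

$$\hat v^{\rm R}=\sum_{t=1}^T\Big(w_tr_t+w_{t-1}\sum_{a\ne a_t}\pi_e(a|s_t)\,\hat g_t^a\Big),\qquad \hat g_t^a=\frac12+\frac{c_t^a\,(g_t^a-1/2)}{1-\eta/2}.$$

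This is the C\*-PDIS estimator of [1], applied to modified annotations.

**Definition 2 (Backfill IS).** Fix $1\le k\le T$ and $\lambda\ge1$. For $t\le k$, independently draw $a_t'\sim\pi_e(\cdot|s_t)$. Let $I_t=1$ if $a_t'\ne a_t$ and the query about $a_t'$ is answered, and let $I_t=0$ otherwise. Let $G_t=r_1+\dots+r_{t-1}+g_t^{a_t'}$ and $\tau_j=\min\{t\in[j,k]:I_t=1\}$, with $\min\emptyset=\infty$. Define

$$\hat v^{\rm B}=\rho_{1:k}\,\mathbf 1\{\rho_{1:k}\le\lambda\}\,Z,\qquad Z=\frac1k\sum_{j\le k:\ \tau_j\le k}G_{\tau_j}.$$

Thus each of the first $k$ steps is filled with the next available answer.

**Definition 3 (Decline-triggered IS).** Fix $\lambda\ge1$. Under the all-action protocol, let $X_t=(1-c_t^{a_t})\rho_t$. Let $W_0=1$ and $W_t=W_{t-1}X_t\mathbf 1\{W_{t-1}X_t\le\lambda\}$. Define

$$\hat v^{\rm D}=\sum_{t=1}^T\Big(W_tr_t+W_{t-1}\sum_a\pi_e(a|s_t)\,c_t^ag_t^a\Big).$$

This estimator stops reading a trajectory once the factual action is answered.

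## 4 Theoretical Analyses

We treat the counterfactual protocol first, for deterministic and then stochastic evaluation policies. We then turn to the all-action protocol. Appendix A contains complete proofs.

### 4.1 An Error Floor for Deterministic Policies

**Proposition 1 (Error of rescaled C\*-PDIS).** *For any policies and horizon, $\hat v^{\rm R}$ has RMSE at most $\frac{\eta}{4-2\eta}+\frac{3}{2\sqrt N}$. If the $p_t^a$ are known, using $\hat g_t^a=c_t^ag_t^a/p_t^a$ instead gives RMSE at most $\frac1{(1-\eta)\sqrt N}$.*

Missing annotations are therefore cheap when their probabilities are known. When they are unknown, the constant term cannot be improved.

**Theorem 2 (Exact error floor).** *Let $\pi_e$ always take action $a^*$, and let $\beta=\pi_b(a^*)$. For all $N$ and $T$,*

$$\frac{\eta}{4-2\eta}\,(1-\beta^T)^{N/2}\ \le\ \mathfrak R^{\rm cf}(N,T)\ \le\ \frac{\eta}{4-2\eta}+\frac3{2\sqrt N}.$$

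*The lower bound holds for noiseless, memoryless annotators.*

The two sides have the same limit when $N\to\infty$ and $N\beta^T\to0$.

### 4.2 A Logarithmic Rate for Stochastic Policies

**Proposition 3 (Error of backfill IS).** *Allow state-dependent policies with $1-\sum_a\pi_e(a|s)^2\ge\omega>0$ for all $s$. Let $q=(1-\eta)\omega$. Then $\hat v^{\rm B}$ has RMSE at most*

$$\frac{\eta}{\sqrt{2qk}}+\frac1{qk}+2\,\mathbb P_e(\rho_{1:k}>\lambda)+2\sqrt{\lambda/N}.$$

For the converse, let $f(x)=\frac{\eta}{2-\eta}(1-\eta)^{|x|}$ be the two-sided geometric distribution on $\mathbb Z$. Let $u_k$ be the probability that $k$ independent draws from $f$ sum to zero.

**Proposition 4 (Lower bound from a hidden random walk).** *For every $1\le k\le T$ and $U\subseteq\mathcal A^k$,*

$$\mathfrak R^{\rm cf}(N,T)\ \ge\ \tfrac12\,u_k\,\pi_e(U)\,\big(1-\pi_b(U)\big)^{N/2}.$$

*This holds for noiseless, memoryless annotators that decline different actions independently.*

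*Proof sketch.* Every action carries its own geometric increment. The reward depends on whether the sum of the chosen increments, plus a hidden shift $\theta\in\{0,1\}$, is positive. Shifting $f$ by one changes each probability by a factor of $1-\eta$ or its inverse. Refusals can therefore erase the shift exactly from every counterfactual answer. The reward is paid only on $U$, which the behavior policy rarely reaches. ∎

Together, these propositions give our main result.

**Theorem 5 (Minimax rate for stochastic policies).** *Fix $\eta$, $\delta>0$, and state-independent policies $\pi_b\ne\pi_e$ with $\omega>0$. Let*

$$\psi_N=\eta\sqrt{\frac{D}{(1-\eta)\log N}} .$$

*For all sufficiently large $N$ and all $T\ge(1+\delta)(\log N)/D$,*

$$0.14\,\psi_N\ \le\ \mathfrak R^{\rm cf}(N,T)\ \le\ \frac{0.71}{\sqrt\omega}\,\psi_N .$$

*The upper bound holds for every $T$. The lower bound holds for noiseless, memoryless annotators.*

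The bounds agree in $N$, $\eta$ and $D$, and their ratio is below $5.1/\sqrt\omega$. Reaching a small error $\varepsilon$ at all horizons thus takes $\exp(\Theta(\varepsilon^{-2}))$ trajectories. With complete annotations, $O(\varepsilon^{-2})$ suffice.

*Remark.* The horizon condition is sharp. Suppose that $\log N\ge(1+\delta)DT$, and truncate ordinary IS at $\lambda=N^{(1+\delta/2)/(1+\delta)}$. Its RMSE is at most $\mathbb P_e(\rho_{1:T}>\lambda)+\sqrt{\lambda/N}$, which is $N^{-\Omega(1)}$ by Hoeffding's inequality. The logarithmic rate therefore lasts until the dataset is large enough to need no annotations.

### 4.3 Polynomial Rates from Querying the Factual Action

The map $x\mapsto\log\sum_a\pi_b(a)\rho(a)^x$ is convex, with value $0$ and slope $D>0$ at $x=1$. Hence there is a unique $\kappa>1$ such that

$$\eta\sum_a\pi_b(a)\rho(a)^\kappa=1. \tag{1}$$

We have $\kappa>2$ if $\eta\chi<1$, and $\kappa<2$ if $\eta\chi>1$.

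**Proposition 6 (Error of decline-triggered IS).** *Allow state-dependent policies, and let $\kappa>1$ be such that the left side of (1) is at most $1$ in every state. At every horizon, $\hat v^{\rm D}$ has RMSE at most*

$$\lambda^{1-\kappa}+\frac7{1-\eta}\sqrt{\frac{\Sigma}{N}},\qquad\text{where }\ \Sigma=\sum_{j=0}^{\lfloor\log_2\lambda\rfloor}2^{j(2-\kappa)} .$$

**Theorem 7 (Minimax rate for the all-action protocol).** *Fix $\eta$ and state-independent policies $\pi_b\ne\pi_e$. There is a constant $C$ such that, for $N\ge2$ and $T\ge C\log N$,*

$$\mathfrak R^{\rm all}(N,T)=\begin{cases}\Theta(N^{-1/2})&\text{if }\eta\chi<1,\\[2pt] \Theta(N^{-(1-1/\kappa)})&\text{if }\eta\chi>1.\end{cases}$$

*If $\eta\chi=1$, the error is $\Omega(N^{-1/2})$ and $O(\sqrt{(\log N)/N})$. All constants depend only on $\eta,\pi_b,\pi_e$. The upper bounds hold for every $T$.*

In the setting of Theorem 2, the condition $\eta\chi<1$ reads $\eta<\beta$, and $1-1/\kappa=\log\eta/\log(\eta\beta)$. For example, with two uniformly logged actions and any $\eta<1/2$, factual queries turn an error floor into a root-$N$ rate.

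*Remark.* Only the bit $c_t^{a_t}$ is needed from the factual query. In Definition 3, replace $g_t^a$ by $\mathbf 1\{a\ne a_t\}g_t^a/(1-\pi_b(a))$. The mean is unchanged, and the second term of Proposition 6 grows by a factor of at most $1/(1-\max_a\pi_b(a))$. The rates in Theorem 7 are therefore unchanged.

The lower bound for $\eta\chi>1$ uses a noiseless annotator that remembers whether it has answered yet. The location of the threshold does not depend on this memory.

**Proposition 8 (Threshold for memoryless annotators).** *If $\eta\chi>1$, there is $c>0$ such that $\mathfrak R^{\rm all}(N,T)\ge N^{-1/2+c}$ for all large $N$ and all $T\ge\log_2N$. This holds for noiseless, memoryless annotators that decline all queries at a step together.*

### 4.4 Practical Implications

**Imputing declined annotations.** Theorems 2 and 5 cover every imputation rule and weighting scheme. Under the counterfactual protocol, a better worst-case guarantee needs a further assumption, such as recurring states or a model of the annotator.

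**Distinguishing unasked from unanswered.** If queries are omitted at random by design, the probabilities are known and Proposition 1 gives a root-$N$ rate. Annotation logs should record these omissions separately from refusals.

**Including the factual action.** The analyst can present all actions without saying which one was taken. This adds one query per step, and $\hat v^{\rm D}$ reads at most $1/(1-\eta)$ steps of a trajectory on average.

## 5 Related Work

The closest work is that of Tang and Wiens [1], whose C\*-PDIS recursion has the form of a tree backup [5]. CANDOR [2] adds annotations to doubly robust bandit estimators and studies biased and noisy answers. Xiang et al. [3] allocate an annotation budget in finite contextual bandits. Chae et al. [4] annotate rewards and states in sequential data, with probabilities chosen by the analyst. These works analyze estimators and designs, whereas we study the minimax cost of unknown response probabilities. For OPE without annotations, truncated IS [6] and minimax bounds for bandits [7, 8] are well developed. The critical sample size $\exp(DT)$ is an instance of a principle of Chatterjee and Diaconis [9]. Hu and Wager [10] obtain polynomial minimax exponents from a different trade-off, between mixing and overlap.

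Our proofs use several existing ideas. Robins and Ritov [11] showed that unknown propensities prevent uniformly consistent estimation with unstructured covariates, and Lemma 9 adapts their argument. The constant in Theorem 2 is the worst-case half-width of the identified interval for a mean under bounded selection probabilities [12]. Ma et al. [13] study related selection models and obtain logarithmic rates for Gaussian means. Their rates come from Gaussian tails, whereas ours hold for bounded returns and come from the depth that IS can reach. The distribution $f$ is the geometric mechanism of differential privacy [14]. The $\sqrt k$ bound on the variation of a bounded martingale is classical [15], and (1) is a Cramér–Kesten equation [16]. To our knowledge, the rates in Theorems 5 and 7, and the separation between the two protocols, are new.

## 6 Discussion & Conclusion

In unstructured state spaces, the horizon-free root-$N$ accuracy of counterfactual annotation depends on knowing the probability of each answer. A small unknown decline rate reduces it to a logarithmic rate or an error floor. Recording whether the factual action would be annotated restores polynomial rates, and restores the root-$N$ rate when $\eta\chi<1$.

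These are worst-case results, and we report no experiments. The lower bounds do not apply to small tabular problems, so they are consistent with the success of imputation in the simulations of [1]. The upper bounds assume unbiased answers and an annotator who does not see the current action or its consequences. Three questions remain open: the optimal dependence on $\omega$ in Theorem 5, the $\sqrt{\log N}$ gap at $\eta\chi=1$, and the exact exponent for memoryless annotators when $\eta\chi>1$.

## A Extended Theoretical Analyses

All annotators in our lower bounds are noiseless, and they answer every query unless stated otherwise. In upper bounds, we bound the RMSE by the absolute bias plus the standard deviation.

### A.1 Hiding the States

An *instance* is an MDP together with an annotator. Call it *seeded* if $s_t=(z_1,a_1,\dots,a_{t-1},z_t)$, where each $z_t$ is a fresh uniform draw from $[0,1)$. A seed can encode any discrete random variable. The *record* of a trajectory is its observed data with the seeds deleted.

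**Lemma 9 (Two-point bound for records).** *Fix either protocol. Suppose that two seeded instances have values differing by $\Delta$ and record distributions $P,P'$. Then the minimax RMSE is at least*

$$\frac\Delta2\sqrt{1-{\rm TV}(P^{\otimes N},P'^{\otimes N})}\ \ge\ \frac\Delta2\big(1-{\rm TV}(P,P')\big)^{N/2}.$$

*The instances witnessing this bound use the same annotators, up to a recoding of states.*

*Proof.* Fix an integer $J$ and an array $y\in[0,1)^{J\times T}$. From either seeded instance, build a new one with states $(j,\tilde z_1,a_1,\dots,a_{t-1},\tilde z_t)$. The label $j$ is uniform on $\{1,\dots,J\}$, and the $\tilde z_t$ are fresh uniform draws. Rewards and responses are those of the seeded instance at $z_t=\tilde z_t+y_{j,t}\bmod1$. For each fixed $y$, the $z_t$ are again fresh uniform draws. So the value, the Q-functions and Assumptions 1–2 are preserved.

Now draw $y$ uniformly. The $N$ labels are distinct with probability at least $1-N^2/J$. Given distinct labels, all the $\tilde z$'s and $z$'s are jointly independent and uniform. The data then consist of $N$ independent records, together with independent noise whose law is the same for both instances. Hence the two mixture distributions of the data have total variation distance at most ${\rm TV}(P^{\otimes N},P'^{\otimes N})+N^2/J$.

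Any estimate satisfies $(\hat v-v)^2+(\hat v-v')^2\ge\Delta^2/2$. Integrate this against the minimum of the two mixture distributions. The worst-case mean-squared error is then at least $\frac{\Delta^2}4\big(1-{\rm TV}(P^{\otimes N},P'^{\otimes N})-N^2/J\big)$. Let $J\to\infty$. The second inequality follows by coupling the $N$ records independently. ∎

### A.2 Deterministic Policies

*Proof of Proposition 1.* We have

$$w_{t-1}V_t(s_t)=w_{t-1}\sum_{a\ne a_t}\pi_e(a|s_t)Q_t(s_t,a)+w_tQ_t(s_t,a_t),$$

and the last term has the same mean as $w_t(r_t+V_{t+1}(s_{t+1}))$. By telescoping, $\hat v^{\rm R}$ would be unbiased if each $\hat g_t^a$ were replaced by $Q_t(s_t,a)$. The coefficients of the $\hat g_t^a$ are non-negative and sum to $1-w_T\le1$. Moreover,

$$\big|\mathbb E[\hat g_t^a\mid H_t,a_t]-Q_t(s_t,a)\big|=\Big|\frac{p_t^a}{1-\eta/2}-1\Big|\,\Big|Q_t(s_t,a)-\frac12\Big|\le\frac{\eta}{4-2\eta}.$$

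This bounds the bias. Since $\hat g_t^a\in[-\frac12,\frac32]$, we have $\hat v^{\rm R}\in[-\frac12,\frac52]$, so its standard deviation is at most $3/2$. With $\hat g_t^a=c_t^ag_t^a/p_t^a$, the estimator is unbiased and lies in $[0,2/(1-\eta)]$. ∎

*Proof of Theorem 2.* The upper bound is Proposition 1. For the lower bound, define seeded instances indexed by $\theta\in\{0,1\}$. The first seed encodes $Y\in\{0,1\}$ with $\mathbb P(Y=\theta)=1/(2-\eta)$. The only reward is $r_T=Y\,\mathbf 1\{a_1=\dots=a_T=a^*\}$. The two values differ by $\Delta=\eta/(2-\eta)$.

If $Y=\theta$ and all earlier actions equal $a^*$, the annotator declines the query about $a^*$ with probability $\eta$.

Consider a trajectory that departs from $a^*$ at some step. Its rewards are zero. Every observed query is answered with zero, except possibly the query about $a^*$ at the first departure. That query returns $0$ and $1$ with probability $(1-\eta)/(2-\eta)$ each, and is otherwise declined, whatever the value of $\theta$. Thus ${\rm TV}(P,P')\le\beta^T$, and Lemma 9 applies. ∎

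### A.3 Stochastic Policies: Upper Bound

*Proof of Proposition 3.* Changing the policy leaves the annotator's kernel unchanged, so $\mathbb E[\hat v^{\rm B}]=\mathbb E_e[Z\mathbf 1\{\rho_{1:k}\le\lambda\}]$. Since $0\le Z\le2$, truncation adds bias at most $2\mathbb P_e(\rho_{1:k}>\lambda)$, and $\mathbb E[(\hat v^{\rm B})^2]\le4\lambda$. It remains to bound $|\mathbb E_eZ-v|$. For the rest of the proof, all expectations are under $\pi_e$.

**A martingale representation.** Let $M_t=r_1+\dots+r_{t-1}+Q_t(s_t,a_t)$ and $M_0=v$. This is a $[0,1]$-valued martingale for the filtration generated at time $t$ by $H_t$, the step-$t$ responses, $a_t$ and $a'_{1:t}$. Each $\tau_j\wedge k$ is a stopping time, so $\mathbb E M_{\tau_j\wedge k}=v$.

Define $n_1=1$ and $n_{t+1}=1+(1-I_t)n_t$. Exactly $n_tI_t$ indices $j$ have $\tau_j=t$, and exactly $n_{k+1}-1$ have $\tau_j=\infty$. Therefore

$$k(\mathbb EZ-v)=\sum_{t\le k}\mathbb E\big[n_tI_t(G_t-M_t)\big]-\mathbb E\big[(n_{k+1}-1)M_k\big]. \tag{2}$$

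**One step.** Let $\mathcal G_t=\sigma(H_t,a'_{1:t-1})$. Both $n_t$ and $M_{t-1}$ are $\mathcal G_t$-measurable. Write $\pi^a=\pi_e(a|s_t)$ and $Q^a=Q_t(s_t,a)$. Let ${\rm Var}_t$ and ${\rm Cov}_t$ refer to a draw $a\sim\pi_e(\cdot|s_t)$. Then

$$\mathbb E[I_t(G_t-M_t)\mid\mathcal G_t]=\sum_{a\ne a'}\pi^a\pi^{a'}p_t^{a'}(Q^{a'}-Q^a)={\rm Cov}_t(p_t^a,Q^a),$$

$$q_t:=\mathbb E[I_t\mid\mathcal G_t]=\sum_{a\ne a'}\pi^a\pi^{a'}p_t^{a'}\ge q .$$

For $x,y\in[1-\eta,1]$, we have $|x-y|\le\eta\max(x,y)$ and hence $(x-y)^2\le\eta^2(x+y)$. It follows that

$${\rm Var}_t(p_t^a)=\frac12\sum_{a\ne a'}\pi^a\pi^{a'}(p_t^a-p_t^{a'})^2\le\eta^2q_t .$$

**Summing over steps.** We have ${\rm Var}_t(Q^a)={\rm Var}(M_t\mid\mathcal G_t)$. By orthogonality of martingale increments,

$$\sum_{t\le k}\mathbb E\,{\rm Var}_t(Q^a)\le\sum_{t\le k}\mathbb E(M_t-M_{t-1})^2={\rm Var}(M_k)\le\frac14 .$$

Next, $\mathbb En_{t+1}\le1+(1-q)\mathbb En_t$ gives $\mathbb En_t\le1/q$ by induction. Summing the identity $n_t^2I_t=n_t^2-n_{t+1}^2+2n_{t+1}-1$ gives

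$$\sum_{t\le k}\mathbb E[n_t^2q_t]=\sum_{t\le k}\mathbb E[n_t^2I_t]\le\frac{2k}q .$$

By Cauchy–Schwarz, the sum in (2) has absolute value at most

$$\sum_{t\le k}\mathbb E\Big[\eta\, n_t\sqrt{q_t}\,\sqrt{{\rm Var}_t(Q^a)}\Big]\le\frac\eta2\sqrt{\frac{2k}q}.$$

The last expectation in (2) lies in $[0,1/q]$. Dividing by $k$ completes the proof. ∎

### A.4 Stochastic Policies: Lower Bound and Rate

*Proof of Proposition 4.* Define seeded instances indexed by $\theta\in\{0,1\}$. For $t\le k$, the seed $z_t$ encodes independent variables $\xi_t^a\sim f$, one for each action. Let $S_t=\sum_{u\le t}\xi_u^{a_u}$. The only reward is

$$r_k=\mathbf 1\{a_{1:k}\in U\}\,\mathbf 1\{S_k+\theta>0\}.$$

Actions are independent of seeds, so the two values differ by $\Delta=\pi_e(U)\,u_k$.

For a sequence $x$ of length at most $k$, let $h(x)$ be the probability that continuing $x$ with $\pi_e$ gives a sequence in $U$. Let $F_j(y)$ be the probability that $y$ plus $j$ independent draws from $f$ is positive. Put $\zeta_t^a=\xi_t^a+\theta$. For $t\le k$,

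$$Q_t(s_t,a)=h(a_{1:t-1}a)\,F_{k-t}(S_{t-1}+\zeta_t^a), \tag{3}$$

and $Q_t=0$ for $t>k$. The functions $h$ and $F_j$ do not depend on $\theta$.

Let $f_*(y)=\min\{f(y),f(y-1)\}$. For $t\le k$, the annotator answers each query independently with probability

$$p_t^a=f_*(\zeta_t^a)\big/f(\zeta_t^a-\theta).$$

The smaller of two adjacent values of $f$ is $1-\eta$ times the larger, so $p_t^a\in\{1-\eta,1\}$. The annotator is therefore memoryless and satisfies Assumption 2.

Condition on all actions and on the factual increments $(\xi_t^{a_t})_{t\le k}$, whose joint law does not depend on $\theta$. The pairs $(c_t^a,\zeta_t^a)$ with $a\ne a_t$ are then independent, and

$$\mathbb P(c_t^a=1,\ \zeta_t^a=y)=f_*(y)\quad\text{for every }y\in\mathbb Z .$$

By (3), the observed responses have the same conditional law in both instances. The rewards also agree unless $a_{1:k}\in U$. Hence ${\rm TV}(P,P')\le\pi_b(U)$, and Lemma 9 applies. ∎

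*Proof of Theorem 5.* Let $\ell=(\log N)^{4/5}$. Under $\pi_e$, the variables $\log\rho_t$ are independent and bounded, with mean $D$. For $t=O(\log N)$, Chebyshev's inequality gives

$$\mathbb P_e\big(|\log\rho_{1:t}-tD|\ge\ell\big)=O\big((\log N)^{-3/5}\big)=o(\psi_N). \tag{4}$$

For the upper bound, take $k=\lfloor(\log N-2\ell)/D\rfloor$ and $\lambda=N\exp(-\ell)$. If $T\ge k$, Proposition 3 and (4) give RMSE at most $(1+o(1))\psi_N/\sqrt{2\omega}$, and $1/\sqrt2<0.71$. If $T<k$, the estimator $\rho_{1:T}\mathbf 1\{\rho_{1:T}\le\lambda\}\sum_tr_t$ has RMSE $o(\psi_N)$ by (4).

For the lower bound, take $k=\lceil(\log N+2\ell)/D\rceil$, which is at most $T$ for large $N$. Let $U=\{a_{1:k}:\rho_{1:k}\ge N\exp(\ell)\}$. Then $N\pi_b(U)\le\exp(-\ell)\to0$ by Markov's inequality, and $\pi_e(U)\to1$ by (4).

With $\sigma^2=2(1-\eta)/\eta^2$, the characteristic function of $f$ is

$$\frac1{1+\sigma^2(1-\cos x)}\ \ge\ \exp(-\sigma^2x^2/2).$$

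Fourier inversion gives

$$u_k\ge\frac1{2\pi}\int_{-\pi}^{\pi}\exp(-k\sigma^2x^2/2)\,dx=\frac{1-o(1)}{\sqrt{2\pi k\sigma^2}}=\frac{1-o(1)}{2\sqrt\pi}\,\psi_N .$$

Proposition 4 now gives the claim, since $1/(4\sqrt\pi)>0.14$. ∎

### A.5 All-Action Protocol: Upper Bound

*Proof of Proposition 6.* By Assumption 2, $\mathbb E[X_t\mid H_t]\le\eta$ and $\mathbb E[X_t^\kappa\mid H_t]\le1$. Let $O_t=W_{t-1}X_t-W_t$ be the weight discarded at step $t$. Either $O_t=0$, or $O_t>\lambda$ and $W_t=0$.

**Bias.** Splitting $V_t$ into its answered and declined parts gives

$$V_t(s_t)=\mathbb E\Big[\sum_a\pi_e(a|s_t)c_t^ag_t^a+X_tQ_t(s_t,a_t)\ \Big|\ H_t\Big].$$

Multiply by $W_{t-1}$, use $\mathbb E[W_tQ_t(s_t,a_t)]=\mathbb E[W_t(r_t+V_{t+1}(s_{t+1}))]$, and sum over $t$. This gives

$$v-\mathbb E\hat v^{\rm D}=\sum_t\mathbb E[O_tQ_t(s_t,a_t)] .$$

Since $\mathbb EW_t^\kappa+\mathbb EO_t^\kappa\le\mathbb EW_{t-1}^\kappa$, we have $\sum_t\mathbb EO_t^\kappa\le1$. Also $O_t\le\lambda^{1-\kappa}O_t^\kappa$. So the absolute bias is at most $\lambda^{1-\kappa}$.

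**Variance.** Given the past up to a stopping time $\tau\le T$, the conditional mean of $\sum_{u\ge\tau}W_u$ is at most $W_\tau/(1-\eta)$. Since $0\le\hat v^{\rm D}\le2\sum_{t=0}^TW_t$,

$$\mathbb E[(\hat v^{\rm D})^2]\le8\sum_t\mathbb E\Big[W_t\sum_{u\ge t}W_u\Big]\le\frac8{1-\eta}\sum_t\mathbb EW_t^2 .$$

Times with $W_t<1$ contribute at most $1/(1-\eta)$ to the last sum.

Now fix $x=2^j\in[1,\lambda]$. Because $W_t^\kappa$ is a non-negative supermartingale, $W_t$ enters $[x,2x)$ with probability at most $x^{-\kappa}$. From its first entrance onward, its conditional expected sum is at most $2x/(1-\eta)$. So times with $W_t\in[x,2x)$ contribute at most $4x^{2-\kappa}/(1-\eta)$.

Altogether, $\mathbb E[(\hat v^{\rm D})^2]\le8(1+4\Sigma)/(1-\eta)^2\le40\Sigma/(1-\eta)^2$. ∎

### A.6 All-Action Protocol: Lower Bounds

*Proof of Theorem 7.* Set $\lambda=N^{1/\kappa}$. Then $\Sigma$ is $O(1)$ if $\kappa>2$, $O(\log N)$ if $\kappa=2$, and $O(\lambda^{2-\kappa})$ if $\kappa<2$. Proposition 6 gives all three upper bounds.

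For the lower bound $\Omega(N^{-1/2})$, let the first seed encode a Bernoulli variable $Y$ with mean $\frac12\pm\frac1{8\sqrt N}$. Pay $r_1=Y$ for every action, and nothing afterward. The record is a function of $Y$ and the actions, so Pinsker's inequality gives ${\rm TV}(P^{\otimes N},P'^{\otimes N})\le1/2$. Lemma 9 applies.

It remains to prove a lower bound of order $\lambda^{1-\kappa}$.

**Step 1: a set of rare action sequences.** By (1), $\nu(a)=\eta\,\pi_b(a)\rho(a)^\kappa$ is a probability distribution. The convexity noted before (1) gives $\mathbb E_\nu\log\rho\ge D$. Let $B=\max_a\rho(a)>1$, and define $\alpha>0$ by $B^{-\alpha}=\eta$. Then $\mathbb E_\nu\rho^\alpha\ge1+\alpha D$.

Draw actions independently from $\nu$, and let $\tau$ be the first time that $\rho_{1:\tau}\ge\lambda$. Up to and including time $\tau$, the product is at most $B\lambda$. Apply optional stopping to $\log\rho_{1:t}$ and to $\rho_{1:t}^\alpha$ at time $\tau\wedge n$, and let $n\to\infty$. This gives

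$$\mathbb E_\nu\tau\le\frac{\log(B\lambda)}D,\qquad \mathbb E_\nu\sum_{t=0}^{\tau-1}(\rho_{1:t}/\lambda)^\alpha\le\frac1{\eta\alpha D}.$$

Put $k=\lfloor4\log(B\lambda)/D\rfloor$ and $C_0=4/(\eta\alpha D)$. Choose $C$ in the theorem so that $k\le T$. Let $U$ be the set of stopped sequences $a_{1:\tau}$ with

$$\tau\le k\qquad\text{and}\qquad\sum_{t=0}^{\tau-1}(\rho_{1:t}/\lambda)^\alpha\le C_0 .$$

No sequence in $U$ is a proper prefix of another, and $\nu(U)\ge1/2$ by Markov's inequality. For $x\in U$, the ratio $\rho(x)=\pi_e(x)/\pi_b(x)$ lies in $[\lambda,B\lambda]$, and $\nu(x)=\eta^{|x|}\pi_b(x)\rho(x)^\kappa$. Hence

$$\sum_{x\in U}\eta^{|x|}\pi_b(x)\le\frac1N,\qquad\sum_{x\in U}\eta^{|x|}\pi_e(x)\ge\frac12(B\lambda)^{1-\kappa}. \tag{5}$$

**Step 2: reachable lengths.** Fix any action sequence. For $t\ge1$, let $\mathcal K_t$ be the set of lengths of those $x\in U$ that have $a_{1:t-1}$ as a proper prefix. These sets decrease with $t$, and $\mathcal K_t\subseteq\{t,\dots,k\}$. Set $\mathcal K_0=\mathcal K_1$ and $\phi_t=\sum_{i\in\mathcal K_t}\eta^{i-t}$.

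If $t\ge1$ and $i\in\mathcal K_t$, then $\rho_{1:t-1}B^{i-t+1}\ge\lambda$. Equivalently, $\eta^{i-t+1}\le(\rho_{1:t-1}/\lambda)^\alpha$. Summing a geometric series from the smallest such $i$ gives

$$\phi_t\le\frac{(\rho_{1:t-1}/\lambda)^\alpha}{\eta(1-\eta)} .$$

All sequences $a_{1:t-1}$ with $\mathcal K_t\ne\emptyset$ are proper prefixes of a single element of $U$. Also $\phi_0\le\phi_1$. Therefore

$$\sum_{t\ge0}\phi_t\le C_1:=\frac{2C_0}{\eta(1-\eta)}.$$

**Step 3: the instances.** Let $\theta\in\{-1,1\}$ and $\epsilon=1/(2+2C_1)$. For $y\in\{-1,1\}^k$ and $0\le t\le k$, define

$$A_t=1-\epsilon\sum_{u=1}^t(\phi_{u-1}+\phi_u),\qquad m_t(y)=\eta^tA_t+\theta\epsilon\sum_{i\in\mathcal K_t}\eta^iy_i .$$

The function $m_t$ depends on the actions only through $a_{1:t-1}$. We have

$$|\eta^{-t}m_t-A_t|\le\epsilon\phi_t,\qquad A_t-\epsilon\phi_t\ge1-2\epsilon C_1>0,$$

and $A_t+\epsilon\phi_t=A_{t-1}-\epsilon\phi_{t-1}$ for $t\ge1$. It follows that $m_0>0$ and $0<m_t\le\eta\,m_{t-1}$.

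The first seed encodes $Y\in\{-1,1\}^k$ with $\mathbb P(Y=y)=2^{-k}m_0(y)$. The rewards are $r_i=\mathbf 1\{a_{1:i}\in U\}(1+Y_i)/2$ for $i\le k$, and zero afterward. At most one reward is nonzero.

At step $t\le k$, if the annotator has answered nothing so far, it declines all queries with probability $m_t(Y)/m_{t-1}(Y)\le\eta$. In every other case it answers all of them.

Since $\mathbb EY_i=\theta\epsilon\eta^i$ for $i\in\mathcal K_0$, (5) shows that the two values differ by

$$\Delta=\epsilon\sum_{x\in U}\eta^{|x|}\pi_e(x)\ge\frac\epsilon2(B\lambda)^{1-\kappa}.$$

**Step 4: the records are close.** Condition on the actions, and let $K$ be the number of declined steps. With $m_{k+1}=0$, we have $\mathbb P(Y=y,K=t)=2^{-k}(m_t(y)-m_{t+1}(y))$. The part of this probability that depends on $\theta$ is

$$2^{-k}\,\theta\epsilon\sum_{i\in\mathcal K_t\setminus\mathcal K_{t+1}}\eta^iy_i . \tag{6}$$

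Let $i^*$ be the length of the prefix of the actions that lies in $U$, if there is one. On $\{K=t\}$, the answers depend on $Y$ only through $(Y_i)_{i\in\mathcal K_{t+1}}$. The rewards depend on $Y$ only through $Y_{i^*}$. Both dependences are the same in the two instances.

Summing (6) over the remaining coordinates of $y$ removes every term except the one with $i=i^*$. That term occurs only for $t=i^*$, because $i^*\in\mathcal K_t$ exactly when $t\le i^*$. So the conditional total variation distance between the records is at most $\epsilon\eta^{i^*}$, and it is zero if $i^*$ does not exist.

Averaging over the actions and using (5) gives ${\rm TV}(P,P')\le\epsilon/N\le1/(2N)$. By Lemma 9,

$$\mathfrak R^{\rm all}(N,T)\ge\frac{\Delta}{2\sqrt2}=\Omega\big(N^{-(1-1/\kappa)}\big).\qquad∎$$

*Proof of Proposition 8.* Let $\Gamma=(2-\eta)/\eta$ and $b=\min_a\pi_b(a)\le1/2$. Take $k=\lfloor\log N/\log(\Gamma^2/b)\rfloor$, which is at most $T$.

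Partition $\mathcal A^k$ by the number of occurrences of each action. The ratio $\rho_{1:k}$ is constant on each class, so the quantities $\pi_e(U)^2/\pi_b(U)$ sum to $\chi^k$ over the classes $U$. Fix a class with

$$\pi_e(U)^2/\pi_b(U)\ge\chi^k/(k+1)^{|\mathcal A|}.$$

Define $\epsilon>0$ by $\epsilon^2=\eta^k/(128N\pi_b(U))$. Since $\pi_b(U)\ge b^k$, we have $\epsilon\le\Gamma^{-k}/8\le\eta^k/8$.

Let $\mu$ be the signed product measure on $\{0,1\}^k$ whose factors give mass $1/\eta$ to $1$ and mass $1-1/\eta$ to $0$. Then $\sum_d\mu(d)=1$ and $\sum_d|\mu(d)|=\Gamma^k$. For $\theta\in\{-1,1\}$, let the first seed encode $(Y,d)\in\{-1,1\}\times\{0,1\}^k$ with probabilities

$$\mathbb P(Y=y,\,d)=\tfrac14\big(\Gamma^{-k}|\mu(d)|+\mathbf 1\{d=(1,\dots,1)\}\big)+\theta y\epsilon\,\mu(d).$$

These are non-negative and sum to one. The only reward is $r_k=\mathbf 1\{a_{1:k}\in U\}(1+Y)/2$, so $\Delta=2\epsilon\,\pi_e(U)$. At step $t\le k$, the annotator declines all queries with probability $\eta d_t$, independently over time given the states. It is memoryless.

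In one coordinate, $\mu$ integrates the decline probability to $1$ and the answer probability to $0$. Hence the joint law of $Y$ and the pattern of refusals depends on $\theta$ only on the event that all $k$ steps are declined. The probability of that event together with $Y=y$ is $m+\theta y\epsilon$, where $m\ge\eta^k/4\ge2\epsilon$ does not depend on $\theta$ or $y$. On that event, the record reveals $Y$ only if $a_{1:k}\in U$.

The chi-squared divergence between the records is therefore at most

$$2\pi_b(U)\,\frac{(2\epsilon)^2}{m/2}\le\frac{64\,\pi_b(U)\,\epsilon^2}{\eta^k}=\frac1{2N}.$$

This also bounds their Kullback–Leibler divergence, so ${\rm TV}(P^{\otimes N},P'^{\otimes N})\le1/2$ by Pinsker's inequality. Lemma 9 gives

$$\mathfrak R^{\rm all}(N,T)^2\ \ge\ \frac{\epsilon^2\pi_e(U)^2}2\ \ge\ \frac{(\eta\chi)^k}{256\,N\,(k+1)^{|\mathcal A|}} .$$

Since $\eta\chi>1$ and $k=\Theta(\log N)$, the claim follows. ∎
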